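# Learning the Parameters of a Poisson Binomial Distribution from Its Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson Binomial Distribution (PBD) is the law of a sum of $n$ independent Bernoulli variables with means $p_1,\dots,p_n$. Its $j$th power is the PBD with means $p_i^j$. Fotakis, Kontonis, Krysta and Spirakis asked whether samples from the powers make it easier to learn every $p_i$ within $\varepsilon$. They proved bounds of $2^{\Omega(1/\varepsilon)}$ and $2^{O(n\log(n/\varepsilon))}$ on the number of samples, and answered in the negative.

We determine the sample complexity, with and without powers, up to a constant factor in the exponent, for all $n$ and all small $\varepsilon$. For fixed $\varepsilon$ we find the exponents exactly, and the answer to the question becomes positive. With powers the complexity is polynomial, $n^{\kappa(\varepsilon)+o(1)}$, where $\kappa(\varepsilon)=\frac{2\pi}{3\sqrt3\,\varepsilon}+O(1)$ is given by a harmonic measure. Without powers it is $\exp\big((1+o(1))\ln^2 n/\operatorname{artanh}(2\varepsilon)\big)$. At $\varepsilon=1/n$ both complexities are $(\ln n)^{(2+o(1))n}$, so neither earlier bound is tight.

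We also give a nearly tight trade-off between the number of samples and the range of available powers, and we determine how much noise can be tolerated when $n$ real numbers are recovered from their power sums.

## 1 Introduction

### 1.1 The Model and the Parameter Estimation Problem

Let $\mathbf p\in[0,1]^n$ be unknown, and let $P_j$ be the PBD with means $p_1^j,\dots,p_n^j$. These distributions do not depend on the order of the parameters, so we always sort parameter vectors increasingly.

In the model of [12], an algorithm knows $n$. In each step it chooses an integer $1\le j\le m$, possibly adaptively, and receives an independent sample from $P_j$. It must output $\hat{\mathbf p}$ such that $\|\hat{\mathbf p}-\mathbf p\|_\infty\le\varepsilon$ with probability at least $2/3$. No separation of the parameters is assumed.

Let $N_m=N_m(n,\varepsilon)$ be the least number of samples that suffices for every $\mathbf p$. Thus $N_1$ is the complexity of ordinary parameter estimation for PBDs, and $N_\infty$ is the complexity when all powers are available.

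### 1.2 Motivation

**Random coverage valuations.** Suppose that a random set omits element $i$ of a ground set with probability $p_i$, independently for each $i$. The number of elements left uncovered by $j$ independent such sets has law $P_j$. Comparing $N_1$ with $N_\infty$ tells us whether the sizes of unions reveal more about individual elements than the sizes of single sets do.

**Newton's identities.** The mean of $P_j$ is the power sum $s_j=\sum_i p_i^j$, and the exact values of $s_1,\dots,s_n$ determine $\mathbf p$. A central question of [12] is how much of this survives noise. Let $\eta^*(n,\varepsilon)$ be the supremum of those $\eta$ for which $\mathbf p$ can always be recovered within $\varepsilon$ from estimates of all the $s_j$ with additive error at most $\eta$.

### 1.3 Our Results

The complexity is governed by $n$ and the quantity
$$k=\frac{\ln n}{\varepsilon}.$$

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, with absolute implied constants.*

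| | $\ln N_\infty$ | $\ln N_1$ |
|---|---|---|
| $k\le n$ | $\Theta(k)$ | $\Theta(k\ln(2n/k))$ |
| $k\ge n$ | $\Theta(n\ln(2k/n))$ | $\Theta(n\ln(2k/n))$ |

*If $n\to\infty$ and $k/n\to\infty$, both logarithms equal $(2+o(1))\,n\ln(k/n)$.*

In particular, $n^{O(1/\varepsilon)}$ samples from the powers always suffice. The powers reduce the exponent by an unbounded factor exactly when $\varepsilon n/\ln n\to\infty$. The algorithms behind Theorem 1 are non-adaptive, and their number of arithmetic operations is polynomial in the sample bound.

For fixed $\varepsilon$ we obtain exact exponents. Call an interval $I=(a,b)$ with $0<a<b<1$ a *window*, and put $E_I=[0,1]\setminus I$. Let $\mathbb D$ be the unit disk. Let $u_I$ be the bounded harmonic function on $\mathbb D\setminus E_I$ with boundary values $0$ on $E_I$ and $1$ on the unit circle, the point $1$ excepted. Define
$$\omega_I=\max_{x\in I}u_I(x),\qquad \omega(\varepsilon)=\inf_{|I|=2\varepsilon}\omega_I,\qquad \kappa(\varepsilon)=\frac2{\omega(\varepsilon)}-1 .$$
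Formula (7) in the Appendix gives $\omega_I$ as an elliptic integral.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$,*
$$N_\infty(n,\varepsilon)=n^{\kappa(\varepsilon)+o(1)} .$$
*Every exponent larger than $\kappa(\varepsilon)$ is achieved with the first $O(\ln n)$ powers. As $\varepsilon\to0$, we have $\kappa(\varepsilon)=\frac{2\pi}{3\sqrt3\,\varepsilon}+O(1)$.*

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/2)$,*
$$\ln N_1(n,\varepsilon)=(1+o(1))\,\frac{\ln^2n}{\operatorname{artanh}(2\varepsilon)} .$$

The next theorem describes the passage between these two rates. Together with Theorem 2, it shows that a range of order $\ln n$ is necessary and sufficient for polynomial sample complexity.

**Theorem 4.** *For every fixed $\varepsilon\in(0,1/2)$ there are $c,C>0$ such that, for all large $n$ and all $1\le m\le\ln n$,*
$$c\,\frac{\ln^2n}{m}\le\ln N_m(n,\varepsilon)\le e^{C\sqrt{\ln 2m}}\,\frac{\ln^2n}{m}.$$

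Finally, we answer the question about noisy power sums.

**Theorem 5.** *In the range of Theorem 1, $\ln(1/\eta^*)=\Theta(n\ln(1+k/n))$. For every fixed $\varepsilon\in(0,1/2)$, $\eta^*=n^{1-1/\omega(\varepsilon)+o(1)}$.*

Our algorithms do not use root finding. They count the parameters to the left of a window, and round the estimated count to an integer. Lemma 2.4 shows that this linear method is essentially optimal: whenever no good counting polynomial exists, there are two actual parameter vectors that are far apart and have close power sums.

We leave open the leading constants when $\varepsilon\to0$ with $k=O(n)$, and the factor $m^{o(1)}$ in Theorem 4.

### 1.4 Related Work

A PBD can be learned in total variation distance from $\tilde O(1/\varepsilon^2)$ samples [4, 8], and power sums underlie the sparse covers of [5]. Diakonikolas, Kane and Stewart [9] showed that parameter estimation needs $2^{\Omega(1/\varepsilon)}$ samples when $n=\Omega(1/\varepsilon)$. Fotakis, Kontonis, Krysta and Spirakis [12] extended this bound to powers and proved the upper bound $2^{O(n\log(n/\varepsilon))}$. We know of no better earlier bounds for either problem.

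Moment comparison theorems [15, 18, 21] control the Wasserstein distance $W_1$, which here is the average error of a parameter. One badly misplaced parameter changes it by only $O(1/n)$. For deconvolution of a uniform measure on $n$ atoms, Hundrieser et al. [14] obtain the rate $N^{-1/(2n)}$, with constants depending on $n$. This parallels the exponent $2n$ in Theorem 1. Noiseless recovery from power sums is studied in [17].

Several of our tools have earlier sources. Polynomial filters are used to count eigenvalues in [10], and the approximation of a step on two intervals is analysed sharply in [11]. Contour integrals for sums over roots go back to [7], and were recently used for spectral estimation in $W_1$ [2]. Duality between moment matching and polynomial approximation is a standard source of lower bounds; see [1]. Its combination with complex analysis gave sharp exponents for population recovery [6, 19]. The last rounding step of Lemma 2.4 is the classical argument for Markov's moment problem [16]. Section 5.2 uses von Golitschek's proof of Müntz's theorem [13].

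### 1.5 Notation

For a second vector $\mathbf q$, we write $Q_j$ for its powers and $\Delta_j=|s_j(\mathbf p)-s_j(\mathbf q)|$. For $X\sim P_1$, let $F_{\mathbf p}(w)=\mathbb E(1+w)^X=\prod_i(1+p_iw)$. Then
$$\log F_{\mathbf p}(w)=\sum_{l\ge1}(-1)^{l-1}\frac{s_l}{l}\,w^l\qquad\text{for } |w|\max_ip_i<1. \tag{1}$$
The squared Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. It is at most $d_{\rm tv}(P,Q)$ and at most $\sum_x(P(x)-Q(x))^2/P(x)$.

For a window $I=(a,b)$, the function $\chi_I$ on $E_I$ equals $1$ on $[0,a]$ and $0$ on $[b,1]$. We write $\|f\|_E$ for the supremum norm on $E$. For $f=\sum_jf_jx^j$ we put $|f|_1=\sum_{j\ge1}|f_j|$. The constants $c,C>0$ may change from line to line. They are absolute in Sections 2 and 3. In Sections 4 and 5 they may depend on quantities that stay fixed as $n\to\infty$.

## 2 Lower Bound for Parameter Estimation: General Case

### 2.1 Preliminaries

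We use Le Cam's method in the following adaptive form.

**Fact 2.1.** *If $\|\mathbf p-\mathbf q\|_\infty>2\varepsilon$ and $H^2(P_j,Q_j)\le h$ for all $j\le m$, then $N_m\ge1/(18h)$.*

*Proof.* For some fixing of the coins of a successful algorithm, the two laws of its transcript have total variation distance at least $1/3$. Their affinity $1-H^2$ is then at most $\sqrt{8/9}<17/18$. By conditioning on the earlier answers, each query multiplies the affinity by at least $1-h$. After $N$ queries it is therefore at least $1-Nh$. ∎

The next lemma is proved in Appendix A. Its quadratic dependence on the $\Delta_l$ is what makes exact exponents possible.

**Lemma 2.2.** *If $P_1$ and $Q_1$ have variance at least $v\ge1$, and $0<R\le1/2$, then*
$$H^2(P_1,Q_1)\le C\Big(\sum_{l\ge1}\Delta_lR^l\Big)^2+Cn\,e^{-cR^2v}.$$

Let $G_I$ be the Green function of the complement of $E_I$ with pole at infinity. The Bernstein–Walsh lemma and its converse [20, §5.5] state that, for $z\notin E_I$,
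$$G_I(z)=\sup\Big\{\frac{\ln|h(z)|}{\deg h}\ :\ h\text{ a nonconstant polynomial},\ \|h\|_{E_I}\le1\Big\}. \tag{2}$$
We prove the following in Appendix B.

**Lemma 2.3.** *Every window satisfies $\max_IG_I\ge\operatorname{artanh}|I|$, with equality if $I$ is centred at $1/2$.*

### 2.2 Hard Instances from Polynomial Approximation

Two vectors $\mathbf p,\mathbf q$ of equal length are *split* by $I$ if neither has an entry in $I$, and $\mathbf p$ has exactly one more entry to the left of $I$ than $\mathbf q$ has. In that case $\|\mathbf p-\mathbf q\|_\infty\ge|I|$. The pair remains split if we pad both vectors with the same entries from outside $I$.

**Lemma 2.4.** *Let $I$ be a window, $J\ge1$, $V>0$ and $\eta\ge0$. Suppose that every real polynomial $f$ of degree at most $J$ satisfies*
$$V\|f-\chi_I\|_{E_I}+\eta|f|_1\ge1. \tag{3}$$
*Then there is a pair of vectors of length at most $V/2+J+2$, with entries in $[0,1]$, that is split by $I$ and has $\Delta_j\le\eta$ for $1\le j\le J$.*

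*Proof.* Write $E=E_I$.

*Step 1: a signed measure.* On $C(E)$ consider the seminorm
$$\|\phi\|_*=\inf_{\deg f\le J}\big(V\|\phi-f\|_E+\eta|f|_1\big).$$
By (3), $\|\chi_I\|_*\ge1$. The Hahn–Banach theorem gives a linear functional $\nu$ dominated by this seminorm with $\nu(\chi_I)=1$. So $\nu$ is a signed measure on $E$ with
$$\|\nu\|\le V,\qquad\nu(\chi_I)=1,\qquad\nu(1)=0,\qquad|\nu(x^j)|\le\eta\quad(1\le j\le J).$$
The vector of these integrals lies in the convex hull of the compact set $\{\pm V(\chi_I(x),1,x,\dots,x^J):x\in E\}$. Hence we may take $\nu$ to be finitely supported.

The step function $D(x)=\nu((-\infty,x])$ has total variation at most $V$, vanishes outside $[0,1]$ and equals $1$ on $I$. Integration by parts gives $\nu(x^j)=-j\int x^{j-1}D(x)\,dx$.

*Step 2: rounding.* Let $\theta$ be uniform in $[0,1)$. For all real $y,y'$ we have $\mathbb E\,|\lfloor y+\theta\rfloor-\lfloor y'+\theta\rfloor|=|y-y'|$. So for some $\theta$ the function $D_0=\lfloor D+\theta\rfloor$ has variation at most $V$. The difference $D-D_0$ vanishes off $E$ and is bounded by $1$ in absolute value.

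*Step 3: restoring the moments.* The set of vectors $(\int_Ex^j\psi\,dx)_{j=0}^J$, over measurable $\psi$ with $|\psi|\le1$, is convex and compact. Start from the point given by $D-D_0$ and increase its last coordinate as far as the set allows. We reach a boundary point, represented by some $\psi$.

A supporting hyperplane at this point gives a nonzero polynomial $A$ of degree at most $J$ for which $\psi$ maximises $\int_EA\psi$. Therefore $\psi=\operatorname{sgn}A$ almost everywhere on $E$.

Put $D_1=D_0+\mathbf 1_E\operatorname{sgn}A$, made right-continuous. This function is integer-valued, vanishes outside $[0,1]$ and equals $1$ on $I$. Its variation is at most $V+2J+4$, and its moments of orders $0,\dots,J-1$ are those of $D$.

Let $\mathbf p$ list the upward jumps of $D_1$ and $\mathbf q$ the downward jumps, with multiplicity. Each has length equal to half the variation. They are split by $I$, and $s_j(\mathbf p)-s_j(\mathbf q)=\nu(x^j)$ for $j\le J$. ∎

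**Corollary 2.5.** *For large $n$ and every integer $K\ge\ln n$, there is a pair of length at most $K+\sqrt n$ that is split by a window of length $\ln n/(10K)$ and has $\Delta_1=\dots=\Delta_K=0$.*

*Proof.* Apply Lemma 2.4 to the centred window of this length, with $J=K$, $V=\sqrt n$ and $\eta=0$. If $f$ violates (3), then $|f(1-f)|\le2/\sqrt n$ on $E_I$, while $f=1/2$ at some point of $I$. By (2) and Lemma 2.3,
$$\tfrac14\le2n^{-1/2}e^{2K\operatorname{artanh}|I|}\le2n^{-1/4}.$$
This is false for large $n$. ∎

### 2.3 The Proof of the Lower Bounds of Theorem 1

Let $n_0$ be a large constant, and choose $\varepsilon_0$ small in terms of $n_0$. For $n<n_0$ we have $k\ge n$, and the claim is that $\ln N_\infty=\Omega(\ln(1/\varepsilon))$. This follows from Fact 2.1 applied to $(0,\dots,0)$ and $(0,\dots,0,3\varepsilon)$. From now on, $n\ge n_0$.

**First instance.** Let $K=\lfloor\min(k,n)/168\rfloor$. By the choice of $n_0$ and $\varepsilon_0$, we may assume that $K/\ln n$ exceeds any prescribed constant. Multiply the entries of the pair from Corollary 2.5 by $1/8$, and pad to length $n$ with copies of $1/2$. The two vectors are at distance at least $\ln n/(80K)>2\varepsilon$. Also $\Delta_j=0$ for $j\le K$, and $\Delta_j\le n8^{-j}$ for $j>K$.

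The padding cancels in the ratio of the generating functions of $P_j$ and $Q_j$. By (1), for $|w|\le2$ the logarithm of this ratio has modulus at most
$$\sum_{l:\,jl>K}n\,8^{-jl}2^l\le n4^{-K}.$$
Fourier inversion on the circle $|1+w|=1$ gives $|P_j(x)-Q_j(x)|\le2n4^{-K}$ for all $j$ and $x$. Summing over $x$ and using Fact 2.1, we get
$$\ln N_\infty=\Omega(\min(k,n)).$$

To bound $N_1$ when $k\le n$, note that the padding has at least $n/2$ entries. Apply Lemma 2.2 with $v=n/8$ and $R=(K/n)^{1/4}$. Since $\sqrt{Kn}\ge K\ln(n/K)$,
$$H^2(P_1,Q_1)\le Cn^2(K/n)^{K/2}+Cne^{-c\sqrt{Kn}}\le Cn^2(K/n)^{cK}.$$
Hence $\ln N_1=\Omega(k\ln(2n/k))$.

**Second instance.** Suppose that $k\ge105n$. Take the pair from Corollary 2.5 with $K=\lfloor n-\sqrt n\rfloor$, and pad it with zeros to $\mathbf u,\mathbf v\in[0,1]^n$. Put
$$p_i=\tfrac12+\zeta u_i,\qquad q_i=\tfrac12+\zeta v_i,\qquad\zeta=21n/k\le\tfrac15.$$
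Again $\|\mathbf p-\mathbf q\|_\infty>2\varepsilon$.

Regard $P_j(x)$ as a polynomial in a complex variable $\zeta$. For $|\zeta|\le1/5$ its modulus is at most $4^n(0.7)^{jx}$. The coefficient of $\zeta^l$ is a symmetric polynomial of degree $l$ in $\mathbf u$, so it is determined by $s_1(\mathbf u),\dots,s_l(\mathbf u)$. Thus $P_j(x)-Q_j(x)$ is divisible by $\zeta^{K+1}$, and the Schwarz lemma gives
$$|P_j(x)-Q_j(x)|\le2\cdot4^n(0.7)^{jx}(5\zeta)^{K+1}.$$
At our real value of $\zeta$ we have $P_j(x)\ge2^{-jx}(0.3)^n$ for $0\le x\le n$. Since $0.7^2<1/2$, it follows that $H^2(P_j,Q_j)\le e^{O(n)}(5\zeta)^{2K+2}$ for every $j$. Therefore
$$\ln N_1\ge\ln N_\infty\ge2(n-\sqrt n)\ln(k/n)-O(n).$$
This proves the remaining lower bounds when $k/n$ exceeds a large constant. For smaller $k\ge n$ they follow from the first instance. ∎

## 3 Upper Bound for Parameter Estimation: General Case

### 3.1 Preliminaries

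A function $f$ on $[0,1]$ is a *counter* for $I$ if it is uniformly within $1/(4n)$ of some extension of $\chi_I$ with values in $[0,1]$.

> **Algorithm 1: Parameter Estimation by Counting**
>
> **Input:** a window length $0<L<2\varepsilon$. **Output:** $\hat{\mathbf p}$.
>
> 1. Let $T=\lceil1/(2\varepsilon-L)\rceil$. Take equally spaced points $0=a_0<\dots<a_{T+1}=1-L$.
> 2. For $r=1,\dots,T$, choose a counter $f$ for $(a_r,a_r+L)$. Estimate $\sum_if(p_i)$ and round it to the nearest integer $c_r$. Set $c_{T+1}=n$.
> 3. For each $i$, find the least $r\ge1$ with $c_r\ge i$. Let $\hat p_i$ be the midpoint of $[a_{r-1},a_r+L]$.

**Lemma 3.1.** *If all estimates in Step 2 have error at most $1/5$, then $\|\hat{\mathbf p}-\mathbf p\|_\infty\le\varepsilon$.*

*Proof.* Since $1/4+1/5<1/2$, for $r\le T$ we have
$$\#\{i:p_i\le a_r\}\le c_r\le\#\{i:p_i<a_r+L\}.$$
In Step 3, the inequality $c_r\ge i$ gives $p_i\le a_r+L$. The minimality of $r$ gives $p_i\ge a_{r-1}$. This interval has length at most $2\varepsilon$. ∎

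Let $\Phi(\xi)=\sum_ie^{\mathrm i\xi p_i}$.

**Lemma 3.2.** *There is an integer $d$, with $k\le d=O(k)$, such that estimates of $\Phi(\xi)$ within $1/(15d)$, for all integers $|\xi|\le d$, determine $\mathbf p$ within $\varepsilon$.*

*Proof.* Take $L=\varepsilon$, $M=\lceil4\pi/\varepsilon\rceil$, and the Jackson kernel
$$h(x)=\Big(\frac{\sin(Mx/2)}{M\sin(x/2)}\Big)^{2\ell}.$$
Its trigonometric degree is at most $d=\ell M$. On $[-\pi,\pi]$ we have $h(x)\le(\varepsilon/(4|x|))^{2\ell}$, so its integral over $\varepsilon/2\le|x|\le\pi$ is at most $\varepsilon4^{-\ell}$. Also $h(x)\ge2/3$ for $|x|\le2/(M\sqrt\ell)$.

Take $\ell=\lceil C\ln n\rceil$. Then the normalised kernel $\bar h$ has mass at most $1/(4n)$ outside $[-\varepsilon/2,\varepsilon/2]$. Consequently the circular convolution $f=\mathbf 1_{[-1,\,a+\varepsilon/2]}*\bar h$ is a counter for $(a,a+\varepsilon)$. Its Fourier coefficients have modulus at most $1$. So the estimates give $\sum_if(p_i)$ within $(2d+1)/(15d)\le1/5$. ∎

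**Lemma 3.3.** *Let $J\ge1$ and $\eta,\delta\in(0,1)$. From $\delta^{-1}\eta^{-2}(C(1+n/J))^J$ samples of $P_1$, one can estimate all of $s_1,\dots,s_J$ within $\eta$, with probability at least $1-\delta$.*

*Proof.* Let $F=F_{\mathbf p}$, and let $\hat F(w)$ be the average of $(1+w)^X$ over $N$ samples. Define $\hat s_j$ from $\hat F$ through the formal expansion (1). Put $r^2=\min(1/4,J/n)$. For $|w|=r$,
$$\mathbb E\Big|\frac{\hat F(w)}{F(w)}-1\Big|^2\le\frac1N\prod_i\Big(1+\frac{p_i(1-p_i)r^2}{|1+p_iw|^2}\Big)\le\frac{e^J}N .$$
So with probability at least $1-\delta$, the mean of $|\hat F/F-1|^2$ over this circle is at most $e^J/(\delta N)$. Cauchy's formula then gives $|\hat F/F-1|\le\gamma:=2\sqrt{e^J/(\delta N)}$ on $|w|\le r/2$.

If $\gamma\le1/2$, then $|\log(\hat F/F)|\le2\gamma$ on that disk, and hence $|\hat s_j-s_j|\le2\gamma j(2/r)^j$. The stated number of samples makes this at most $\eta$ for all $j\le J$. ∎

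### 3.2 The Proof of the Upper Bounds of Theorem 1

**The case $k\le n$.** We have $\Phi(\xi)=\sum_{j\ge0}(\mathrm i\xi)^js_j/j!$. Let $J=6d$ and $\eta=e^{-d}/(30d)$. Estimates of $s_1,\dots,s_J$ within $\eta$ give every $\Phi(\xi)$, $|\xi|\le d$, within
$$\eta e^d+n2^{-J}\le1/(15d).$$
By Lemma 3.2 this suffices.

By Chebyshev's inequality, the empirical means of $\lceil3Jn/\eta^2\rceil$ samples from each of $P_1,\dots,P_J$ are such estimates with probability at least $2/3$. Hence $\ln N_\infty=O(k)$. Using Lemma 3.3 instead gives $\ln N_1=O(k\ln(2n/k))$.

**The case $k\ge n$.** Let $y=n/k$, and let $\Gamma$ be the curve of points at distance $y$ from $[0,1]$. The polynomial $\Pi(z)=\prod_i(z-p_i)$ satisfies $|\Pi|\ge y^n$ on $\Gamma$. Suppose that we know a monic polynomial $\hat\Pi$ of degree $n$ such that, for a large constant $C$,
$$\|\hat\Pi-\Pi\|_\Gamma\le e^{-Cn}y^{n+2}. \tag{4}$$
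By Rouché's theorem, its roots $z_i$ lie inside $\Gamma$. The residue theorem and integration by parts give
$$\sum_ie^{\mathrm i\xi z_i}-\Phi(\xi)=-\frac{\xi}{2\pi}\oint_\Gamma e^{\mathrm i\xi z}\log\frac{\hat\Pi(z)}{\Pi(z)}\,dz .$$
For $|\xi|\le d$ the right side is $O(d\,e^{dy}e^{-Cn}y^2)$. Since $dy=O(n)$, this is at most $1/(30d)$, and Lemma 3.2 applies. The sums $\sum_ie^{\mathrm i\xi z_i}$ can be computed to the same accuracy from the coefficients of $\hat\Pi$, using Newton's identities and $O(d)$ Taylor terms.

To obtain (4), note that $\Pi(z)=\mathbb E[(z-1)^Xz^{n-X}]$ for $X\sim P_1$. Let $\hat\Pi$ be the corresponding average over $N$ samples. With probability at least $2/3$, the empirical distribution is within $3\sqrt{(n+1)/N}$ of $P_1$ in $\ell_1$. In that event $\|\hat\Pi-\Pi\|_\Gamma\le3\cdot2^n\sqrt{(n+1)/N}$. Therefore
$$N_\infty\le N_1\le e^{O(n)}(k/n)^{2n+4}.$$
This completes the proof of Theorem 1. ∎

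## 4 Exact Bounds for Fixed Accuracy: All Powers

### 4.1 Preliminaries

The following lemma is proved in Appendix C. Part (b) gives the expansion of $\kappa$ stated in Theorem 2.

**Lemma 4.1.**

(a) *For every window $I$ there is $\beta>0$ with the following property. For every positive integer multiple $\lambda$ of $\pi/\beta$, there is an analytic function $h$ on $\mathbb D$, real on $(-1,1)$, such that*
$$|h|\le e^\lambda\text{ on }\mathbb D,\qquad|h|\le1\text{ on }E_I\cap\mathbb D,\qquad|h|=\cosh(\lambda u_I)\text{ on }I.$$

(b) *The function $\omega$ is continuous on $(0,1/2)$ and takes values in $(0,1)$. As $\varepsilon\to0$, $\omega(\varepsilon)=\frac{3\sqrt3}{\pi}\varepsilon+O(\varepsilon^2)$.*

**Fact 4.2.** *Suppose that $g\ge0$ on $[0,1]$, $g\le1$ on $E_I$, and $Z:=\int_Ig\ge8n$. Then every function uniformly within $1/(8n)$ of $f(x)=1-Z^{-1}\int_0^xg$ is a counter for $I$.*

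*Proof.* The function $1-Z^{-1}\int_{[0,x]\cap I}g$ extends $\chi_I$, takes values in $[0,1]$, and is within $1/Z$ of $f$. ∎

The lower bounds of this section and the next use the same padding. Put $J_0=\lceil\ln^2n\rceil$ and $R=J_0^2/\sqrt n$. Given a pair of length at most $n/2$ that is split by a fixed window, pad it to length $n$ with copies of $e^{-1/J_0}$. For large $n$ the pair remains split. Every power $j\le J_0$ now has variance at least $n/(11J_0)$. Applying Lemma 2.2 to these powers gives, for large $n$,
$$H^2(P_j,Q_j)\le C\Big(\sum_{l\ge1}\Delta_{jl}R^l\Big)^2+e^{-\ln^3n}\qquad(j\le J_0). \tag{5}$$

### 4.2 The Proof of Theorem 2

**Upper bound.** Fix $\varepsilon'<\varepsilon$ and $t\in(\varepsilon'/\varepsilon,1)$. Run Algorithm 1 with $L=2\varepsilon'/t$. It uses finitely many windows, and they do not depend on $n$.

Let $I$ be one of them. Apply Lemma 4.1(a) to the window $tI$, which has length $2\varepsilon'$, and put $g(z)=h(tz)^2$. Then $g\ge0$ on $[0,1]$ and $g\le1$ on $E_I$. Since $u_{tI}$ is smooth near its maximum on $tI$,
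$$Z=\int_Ig\ \ge\ c\lambda^{-1}e^{2\lambda\omega(\varepsilon')}.$$
So $Z\ge8n$ for an admissible $\lambda$ with $e^{2\lambda}\le n^{1/\omega(\varepsilon')+o(1)}$.

The function $g$ is bounded by $e^{2\lambda}$ on $|z|<1/t$. By Cauchy's estimates, the function $f$ of Fact 4.2 has Taylor coefficients $|f_j|\le e^{2\lambda}t^{j-1}/(8n)$ for $j\ge1$. Truncating at degree $J=O(\ln n)$ gives a polynomial counter with $|f|_1\le n^{1/\omega(\varepsilon')-1+o(1)}$.

It is therefore enough to know $s_1,\dots,s_J$ within $\eta=n^{1-1/\omega(\varepsilon')-o(1)}$. Empirical means achieve this with
$$O(J^2n/\eta^2)=n^{\kappa(\varepsilon')+o(1)}$$
samples. Now let $\varepsilon'\to\varepsilon$ and use the continuity of $\omega$.

**Lower bound.** Fix $\alpha\in(1,1/\omega(\varepsilon))$. By continuity, there is a window with $|I|>2\varepsilon$ and $\alpha\omega_I<1$. We verify (3) with $J=J_0$, $V=n/2$ and $\eta=n^{1-\alpha}$.

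Suppose that $f$ violates it. Then $\|f-\chi_I\|_{E_I}<2/n$ and $|f|_1<n^{\alpha-1}$. Markov's inequality for derivatives of polynomials, applied on the two components of $E_I$, gives $n|f'|\le CJ_0^2$ on $E_I$. On the closed unit disk we have $n|f'|\le J_0n^\alpha$. The maximum principle for the subharmonic function $\ln|f'|$ yields
$$n|f'(x)|\le CJ_0^2\,n^{\alpha u_I(x)}\le CJ_0^2\,n^{\alpha\omega_I}=o(n)\qquad(x\in I).$$
But $f$ falls by at least $1-4/n$ across $I$. This is a contradiction for large $n$.

Lemma 2.4 now gives a pair of length at most $n/2$. Multiply its entries by a fixed $t\in(2\varepsilon/|I|,1)$. The new pair is split by $tI$, which is longer than $2\varepsilon$. It has $\Delta_j\le\eta$ for *all* $j$, because $nt^{J_0}\le\eta$ for large $n$. Pad it as in Section 4.1.

For $j\le J_0$, inequality (5) gives $H^2(P_j,Q_j)\le C\eta^2R^2=n^{1-2\alpha+o(1)}$. For $j>J_0$, the trials outside the padding all fail except with probability $nt^{J_0}$, so $d_{\rm tv}(P_j,Q_j)\le2nt^{J_0}$, which is smaller still. By Fact 2.1, $N_\infty\ge n^{2\alpha-1-o(1)}$. Now let $\alpha\to1/\omega(\varepsilon)$. ∎

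## 5 Bounds for Fixed Accuracy: Few Powers

### 5.1 The Proof of Theorem 3

**Upper bound.** Fix $\varepsilon'<\varepsilon$ and $0<\gamma<\operatorname{artanh}(2\varepsilon')$. Run Algorithm 1 with $L=2\varepsilon'$, and let $I$ be one of its windows.

By (2) and Lemma 2.3, there are a fixed $d_0\ge1$ and a fixed polynomial $h$ of degree at most $d_0$ such that $\|h\|_{E_I}\le1$ and $|h|>e^{\gamma d_0}$ at some point of $I$. After multiplying by a unimodular constant and taking real parts, we may assume that $h$ is real. By continuity, the strict inequality holds on a subinterval of $I$.

Then $g=h^{2\ell}$ satisfies the conditions of Fact 4.2 with $2\ell d_0=\gamma^{-1}\ln n+O(1)$. The resulting counter has degree at most $J=\gamma^{-1}\ln n+O(1)$, and $|f|_1=n^{O(1)}$. Lemma 3.3 with $\eta=n^{-O(1)}$ gives
$$\ln N_1\le\gamma^{-1}\ln^2n+O(\ln n).$$
We may take $\gamma$ arbitrarily close to $\operatorname{artanh}(2\varepsilon)$.

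**Lower bound.** Fix $0<\alpha<1/\operatorname{artanh}(2\varepsilon)$. Choose a centred window with $|I|>2\varepsilon$ and $\alpha\operatorname{artanh}|I|<1$. Let $K=\lfloor\alpha\ln n\rfloor$.

We verify (3) with $J=K$, $V=n/2$ and $\eta=0$. As in Section 4.2, a violating polynomial has $n|f'|\le CK^2$ on $E_I$. By (2) and Lemma 2.3, it then has $n|f'|\le CK^2e^{K\operatorname{artanh}|I|}=o(n)$ on $I$. This is again a contradiction.

Lemma 2.4 gives a split pair with $\Delta_1=\dots=\Delta_K=0$. Pad it as in Section 4.1. Let $j\le m\le\ln n$. Only terms with $l>K/m$ contribute to (5), and each $\Delta_{jl}$ is at most $n$. Hence
$$H^2(P_j,Q_j)\le Cn^2R^{2K/m}+e^{-\ln^3n}.$$
Since $R^2=n^{-1+o(1)}$, we obtain, uniformly for $m\le\ln n$,
$$\ln N_m\ge(\alpha-o(1))\frac{\ln^2n}m-3\ln n. \tag{6}$$
Take $m=1$ and let $\alpha\to1/\operatorname{artanh}(2\varepsilon)$. ∎

### 5.2 The Proof of Theorem 4

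Since $\kappa(\varepsilon)>1$, Theorem 2 gives $\ln N_m\ge\ln n$ for large $n$. Together with (6), this proves the lower bound.

For the upper bound we may assume that $m$ exceeds a large constant, because $N_m\le N_1$. The $l$th power sum of the parameters of $P_j$ is $s_{jl}$. So Lemma 3.3 lets us estimate all $s_{jl}$ with $j\le m$ and $l\le K$. We construct counters that use only such exponents, with $K$ small.

*A counter without low exponents.* In the upper bound of Section 5.1, take $g=x^{\lceil\ln n\rceil}h^{2\ell}$ with a sufficiently large $\ell=O(\ln n)$. Fact 4.2 still applies. For each window, the nonconstant monomials of $f$ have exponents in $(\ln n,J]$, where $J=O(\ln n)$. Also $|f|_1\le n^{B-2}$ for a constant $B\ge2$. Note that $m\le J$.

*The available exponents.* Put $Y=e^{B\sqrt{\ln m}}$ and $K=\lceil JY^2/m\rceil$. Let $\Lambda$ be the set of integers in $(J,JY]$ that have a prime factor in $(m/Y,m]$. Each of them has the form $jl$ with $j\le m$ and $l\le K$.

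By Mertens' theorem, the reciprocals of these primes sum to $\rho=(B+o(1))/\sqrt{\ln m}$ as $m\to\infty$. The sum $\sum_{x<l\le xY}1/l$ is at least $\ln Y-1$ for $x\ge1$, and at most $\ln Y+1$ for all $x>0$. Inclusion–exclusion, truncated after pairs of primes, therefore gives for large $m$
$$\sum_{\lambda\in\Lambda}\frac1\lambda\ \ge\ \rho(\ln Y-1)-\frac{\rho^2}2(\ln Y+1)=B^2-o(1)\ \ge\ B.$$

*Changing the exponents.* We follow [13]. Fix an integer $i\in(\ln n,J]$. Starting from $\phi(x)=x^i$, apply once for each $\lambda\in\Lambda$ the operator
$$\phi(x)\ \mapsto\ (\lambda-i)\,x^\lambda\int_x^1\phi(y)\,y^{-1-\lambda}\,dy .$$
It sends $x^\mu$ to $\frac{\lambda-i}{\lambda-\mu}(x^\mu-x^\lambda)$ for $\mu\ne\lambda$. So it preserves the coefficient of $x^i$ and multiplies $|\phi|_1$ by at most $2JY$. It also multiplies $\|\phi\|_{[0,1]}$ by at most $1-i/\lambda$.

At the end, $x^i-\phi$ is a polynomial with exponents in $\Lambda$ that approximates $x^i$ within $e^{-iB}\le n^{-B}$. Substituting these approximations changes $f$ by at most $n^{-2}$. By Fact 4.2 the result is a counter $\tilde f$. Its exponents lie in $\Lambda\cup\{0\}$, and $|\tilde f|_1\le n^B(2JY)^{JY}$.

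*Sampling.* Apply Lemma 3.3 to each of $P_1,\dots,P_m$, with $K$ power sums, $\delta=1/(3m)$ and $\eta^{-1}=5n^B(2JY)^{JY}$. This gives
$$\ln N_m=O\big(K\ln n+JY\ln(2JY)\big).$$
We have $K\le2JY^2/m$ and $\ln(2JY)\le\frac Jm(1+\ln(2mY))=O(JY/m)$. Hence $\ln N_m=O(Y^2\ln^2n/m)$, as claimed. ∎

## 6 The Noise Threshold for Newton's Identities

**The Proof of Theorem 5.** If two vectors at distance greater than $2\varepsilon$ have $\Delta_j\le\eta$ for all $j$, then $\eta^*\le\eta$. For fixed $\varepsilon$, Section 4.2 constructs such a pair with $\eta=n^{1-\alpha}$. It also shows that accuracy $n^{1-1/\omega(\varepsilon')-o(1)}$ suffices. Letting $\alpha\to1/\omega(\varepsilon)$ and $\varepsilon'\to\varepsilon$ proves the second assertion.

For the first assertion, consider the pairs of Section 2.3. The pair for bounded $n$ has $\sup_j\Delta_j\le3\varepsilon$. The first instance has $\sup_j\Delta_j\le n8^{-K}$. The second has $\sup_j\Delta_j\le2n(5\zeta)^{K+1}$, by the same use of the Schwarz lemma. Together these give $\ln(1/\eta^*)=\Omega(n\ln(1+k/n))$.

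Conversely, for $k\le n$, Section 3.2 shows that accuracy $e^{-O(k)}$ suffices. For $k\ge n$, use the identity
$$\prod_i(1-p_iw)=\exp\Big(-\sum_{j\ge1}s_jw^j/j\Big).$$
Replace $s_1,\dots,s_n$ by estimates with error $\eta\le1$. This changes the right side by at most $2\eta(3/2)^n$ on $|w|=1/2$. Its coefficients of order at most $n$ depend only on the estimates, and change by at most $2\eta3^n$. They define a monic $\hat\Pi$ with $\|\hat\Pi-\Pi\|_\Gamma\le2\eta6^n$. So (4) holds for $\eta=e^{-O(n)}(n/k)^{n+2}$. ∎

## Appendix A: The Proof of Lemma 2.2

Write $P=P_1$ and $Q=Q_1$, with probability generating functions $F(z)$ and $G(z)$. Let $\delta=\sum_l\Delta_lR^l$. We may assume that $\delta\le1/2$, since otherwise the bound is trivial. By (1), $|G/F-1|\le2\delta\le1$ on $|z-1|\le R$. Put $r=R/4$. This disk contains $e^{\vartheta+\mathrm i\theta}$ whenever $|\vartheta|,|\theta|\le r$.

For $|\vartheta|\le r$, the tilted law $P^\vartheta(x)=P(x)e^{\vartheta x}/F(e^\vartheta)$ is a PBD with parameters $p_ie^\vartheta/(1-p_i+p_ie^\vartheta)$. Its mean is $\mu_\vartheta=\frac{d}{d\vartheta}\ln F(e^\vartheta)$. Its variance is
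$$\sigma_\vartheta^2=\frac{d\mu_\vartheta}{d\vartheta}\ge e^{-|\vartheta|}v\ge v/2.$$
Its characteristic function has modulus at most $e^{-2\sigma_\vartheta^2\theta^2/\pi^2}$ on $[-\pi,\pi]$. The same statements hold for the tilts of $Q$.

Let $x$ be an integer in $S=[\mu_{-r},\mu_r]$, and choose $\vartheta$ with $\mu_\vartheta=x$. By Darroch's theorem [3], if the mean of a PBD is an integer then it is a mode. Chebyshev's inequality therefore gives $P^\vartheta(x)\ge c/\sigma_\vartheta$. By Fourier inversion,
$$P^\vartheta(x)\Big(\frac{Q(x)}{P(x)}-1\Big)=\frac1{2\pi}\int_{-\pi}^\pi\frac{(G-F)(e^{\vartheta+\mathrm i\theta})}{F(e^\vartheta)}\,e^{-\mathrm ix\theta}\,d\theta .$$
The range $|\theta|\le r$ contributes $O(\delta/\sigma_\vartheta)$. Since $G(e^\vartheta)\le2F(e^\vartheta)$, the remaining range contributes at most $3e^{-vr^2/\pi^2}$. Thus
$$\Big|\frac{Q(x)}{P(x)}-1\Big|\le C\delta+C\sqrt n\,e^{-cR^2v}\qquad(x\in S).$$

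For the upper tail, Chernoff's bound gives
$$P(X>\mu_r)\le F(e^r)e^{-r\mu_r}=\exp\Big(-\int_0^r\vartheta\,\sigma_\vartheta^2\,d\vartheta\Big)\le e^{-vr^2/4}.$$
As $G(e^r)\le2F(e^r)$, twice this bound holds under $Q$. The lower tail is treated in the same way. The lemma now follows from
$$H^2(P,Q)\le\sum_{x\in S}P(x)\Big(\frac{Q(x)}{P(x)}-1\Big)^2+P(S^c)+Q(S^c).\qquad∎$$

## Appendix B: The Proof of Lemma 2.3

Consider the rational function
$$S(z)=\frac{(z-a)(z-b)}{z(z-1)}.$$
It has degree two and maps each component of $E_I$ onto $[-\infty,0]$. Hence $E_I=S^{-1}([-\infty,0])$, and off $E_I$ the principal root $\sqrt S$ has positive real part.

Let $\sigma$ be the Möbius involution with $S\circ\sigma=S$. It is real, preserves $E_I$, exchanges $a$ and $b$, and fixes the critical point of $S$ in $I$. Therefore $\sigma(I)=I$. By the maximum principle,
$$\ln\Big|\frac{1+\sqrt S}{1-\sqrt S}\Big|=G_I+G_I\circ\sigma .$$
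Indeed, both sides vanish on $E_I$, and both are harmonic elsewhere except for the same logarithmic poles at the two solutions $\infty$ and $\sigma(\infty)$ of $S=1$.

On $I$ we have $0<S<1$, so the left side equals $2\operatorname{artanh}\sqrt S$. At the midpoint $x_0$ of $I$,
$$S(x_0)=\frac{|I|^2}{4x_0(1-x_0)}\ge|I|^2.$$
So one of $G_I(x_0)$ and $G_I(\sigma(x_0))$ is at least $\operatorname{artanh}|I|$.

If $I$ is centred, then $\sigma(z)=1-z$, $G_I\circ\sigma=G_I$, and $S\le|I|^2$ on $I$. This gives equality. ∎

## Appendix C: The Proof of Lemma 4.1

**Part (a).** The function $\varphi(z)=4z/(1-z)^2$ maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-1]$ and is increasing on $(-1,1)$. Put
$$A=\varphi(a),\qquad B=\varphi(b),\qquad W(s)=|s(s+1)(s-A)(s-B)|^{-1/2}.$$
Define $s_*\in(A,B)$ by $\int_A^B(s-s_*)W(s)\,ds=0$. On the closed upper half-plane, with principal square roots, let
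$$\Psi(t)=\frac1{\pi\mathrm i}\int_0^t\frac{(s-s_*)\,ds}{\sqrt{s+1}\,\sqrt s\,\sqrt{s-A}\,\sqrt{s-B}} .$$
The phase of the integrand on the real axis shows the following.

- $\Psi$ is real on $[-1,0]$ and purely imaginary on $[0,A]$, with $\Psi(A)=-\mathrm i\beta$ for some $\beta>0$.
- On $[A,B]$ we have $\Psi(t)=-\mathrm i\beta+\frac1\pi\int_A^t(s_*-s)W(s)\,ds$.
- $\Psi$ is purely imaginary on $[B,\infty)$.
- $\operatorname{Re}\Psi$ is constant on $(-\infty,-1]$.

At infinity, $\Psi'(t)=1/(\pi\mathrm it)+O(|t|^{-2})$, so $\operatorname{Re}\Psi(t)=\arg(t)/\pi+o(1)$. Hence $\operatorname{Re}\Psi$ is bounded, and its value on $(-\infty,-1]$ is $1$.

Since $\operatorname{Im}\Psi$ is constant on $(-1,0)$ and on $(A,B)$, the even extension of $\operatorname{Re}\Psi$ is harmonic across these intervals. It follows that $u_I=\operatorname{Re}\Psi\circ\varphi$ on the upper half-disk.

If $\lambda\beta\in\pi\mathbb Z$, then $h=\cosh(\lambda\Psi\circ\varphi)$ is real on $(-1,1)$, so it extends to $\mathbb D$ by reflection. It satisfies $|h|\le\cosh(\lambda u_I)$, with equality on $I$. This proves (a). It also gives the formula
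$$\omega_I=\frac1{2\pi}\int_A^B|s-s_*|\,W(s)\,ds. \tag{7}$$

**Part (b).** The maximum principle gives $\omega_I<1$. For every real $s_*$,
$$\int_A^B\frac{|s-s_*|\,ds}{\sqrt{(s-A)(B-s)}}\ge B-A,$$
with equality when $s_*$ is the midpoint. For $|I|=2\varepsilon$, formula (7) therefore yields
$$\omega_I\ge\frac{B-A}{2\pi\sqrt{B(B+1)}}=\frac{2\varepsilon}\pi\,\psi(a,b),\qquad\psi(a,b)=\frac{1-ab}{(1-a)^2\sqrt b\,(1+b)}\ge\frac1{2(1-a)\sqrt b}.$$
In particular $\omega(\varepsilon)>0$.

If $a\ge0.9$ or $b\le0.02$, then $\psi>3$. For all other windows and small $\varepsilon$,
$$\psi(a,b)=\frac1{\sqrt a\,(1-a)}+O(\varepsilon)\ge\frac{3\sqrt3}2-O(\varepsilon),$$
and the main term is smallest at $a=1/3$. For the window with $a=1/3$, the factor $(s(s+1))^{-1/2}$ is constant on $[A,B]$ up to a factor $1+O(\varepsilon)$, and $s_*$ is within $O(\varepsilon^2)$ of the midpoint. So the lower bound is attained up to $O(\varepsilon^2)$. This proves the expansion of $\omega$.

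It remains to prove continuity. For windows $I\subset I'$, the maximum principle gives
$$u_I\le u_{I'}\le u_I+\sup_{I'\setminus I}u_{I'} .$$
The first inequality shows that $\omega$ is nondecreasing.

Now let $|I|=2\varepsilon$ and $0<\tau<r_0:=\min(\varepsilon,(1-2\varepsilon)/4)$. Obtain $I'$ by extending $I$ by $\tau$ into the longer component of $E_I$. The disk of radius $r_0$ about the new endpoint lies in $\mathbb D$, and one of its radii lies in $E_{I'}$. Mapping this slit disk onto a half-disk by a square root shows that $u_{I'}=O(\sqrt{\tau/r_0})$ on $I'\setminus I$. Hence
$$\omega(\varepsilon+\tau/2)\le\omega(\varepsilon)+O(\sqrt{\tau/r_0}).$$
This bound is locally uniform in $\varepsilon$, so $\omega$ is continuous. ∎
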